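# A Constant-Factor Approximation for Metric Transportation with Minimum Quantity Commitments under Uncertain Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shipper signs minimum quantity commitments (MQCs) with carriers before it knows its demand. It then allocates the realized cargo and must meet every commitment or pay for the shortfall. We study this problem with metric transportation costs, splittable demands, uncapacitated carriers, and a shortfall penalty that is common to the carriers and may be infinite. Commitments and fixed fees may differ among carriers, and the number of contracts may be bounded. For any explicit list of demand scenarios, we give a deterministic polynomial-time 1960-approximation that relaxes no commitment. The method combines a new family of valid inequalities with a linear programming rounding that serves all scenarios at once. For independent demands given by probability tables, we obtain a randomized 2000-approximation. Unless P = NP, no constant factor is possible, even for two scenarios, if commitments may vary arbitrarily with the scenario or penalties with the carrier.

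*Key words:* minimum quantity commitment; stochastic programming; lower-bounded facility location; valid inequalities; approximation algorithms

## 1. Introduction

Let $I$ be a set of carriers, $J$ a set of customers, and $T$ a list of demand scenarios. A contract with carrier $i$ has a fixed fee $f_i\ge0$ and a minimum quantity $b_i$. The carrier charges $c(i,j)$ per unit of cargo of customer $j$. Scenario $t$ has demands $d^t_j$ and a weight $w_t>0$, such as a probability or the length of a season. It also has a penalty $\pi_t\in[0,\infty]$ for each committed unit that is not shipped. Quantities are nonnegative integers written in binary, and all other finite data are rational.

The shipper first signs a nonempty set $S\subseteq I$ of at most $k$ carriers. Once scenario $t$ is known, it allocates the cargo at cost

$$H_t(S)=\min_{z,s\ge0}\Big\{\sum_{i\in S}\sum_{j}c(i,j)z_{ij}+\pi_t\sum_{i\in S}s_i\ :\ \sum_{i\in S}z_{ij}=d^t_j\ \ (j\in J),\ \ \sum_jz_{ij}+s_i\ge b_i\ \ (i\in S)\Big\}.$$

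The value $\pi_t=\infty$ forbids any shortfall. The *stochastic MQC problem* is to minimize

$$\operatorname{cost}(S)=\sum_{i\in S}f_i+\sum_{t\in T}w_tH_t(S).$$

We assume that the optimum, OPT, is finite.

Lim, Wang, and Xu (2006) introduced the case of one scenario with equal commitments, no fees, no shortfall, and no bound $k$. They showed that it has no finite approximation factor for general costs unless P = NP, and they gave a $2b$-approximation for metric costs. They also strengthened its integer programming model and found that linear programming (LP) rounding worked best in their experiments, though they had no guarantee for it.

A commitment, however, is a promise about cargo that has not yet been ordered. Consider two customers at distance 1, each next to a carrier with minimum quantity 100. Each customer orders 150 units in a good year, which has probability 0.9, and 60 units in a bad year. The mean demands suggest signing both carriers at no cost. A bad year then leaves 120 units to meet commitments of 200. If shortfall is forbidden, only one carrier can be signed, and the expected cost is 141.

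A rare scenario thus acts as a budget on commitments. Indeed, take one scenario with zero penalty, and a second with negligible weight, infinite penalty, and total demand $B$. The result is the knapsack median problem with constraint $\sum_{i\in S}b_i\le B$. In general, every scenario imposes its own soft budgets on every region of the network, and one set of carriers must cope with all of them.

Because of the hardness just mentioned, we assume throughout that $c$ is a metric on $I\cup J$, with distance zero allowed between distinct points. We prove three results.

- For explicitly listed scenarios, there is a deterministic polynomial-time 1960-approximation (Theorem 4). The factor does not depend on the number of scenarios, their weights, the penalties, or the commitments.
- For independent demands given by probability tables, with one penalty rate, there is a randomized polynomial-time 2000-approximation (Theorem 5). Here the number of scenarios is exponential.
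- No constant factor is possible, unless P = NP, if commitments depend arbitrarily on the scenario or penalties depend on the carrier (Theorem 1).

Carrier-specific commitments also let the shipper choose how much to commit. A menu of contracts with different per-unit surcharges is modeled by copies of a carrier, attached to its site by edges of the corresponding lengths. Signing two copies is never better than signing only the nearer one.

Section 2 reviews earlier work. Section 3 gives the model and the new inequalities, and §4 gives the rounding algorithm. Section 5 combines them, §6 treats independent demands, and §7 concludes.

## 2. Literature Review

With one scenario, no shortfall, and no bound $k$, our problem is lower-bounded facility location. Guha, Meyerson, and Munagala (2000) and Karger and Minkoff (2000) gave constant-factor algorithms that meet only a fraction of each lower bound. For equal bounds met in full, Svitkina (2010) obtained the factor 448, and Ahmadian and Swamy (2012) improved it to 82.6. Li (2019) obtained 4000 for unequal bounds. Theorem 4 improves Li's factor even for one scenario, while 82.6 remains better in its special case.

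These last three algorithms start from a solution that nearly meets the bounds and repair it through a form of capacitated facility location. They rely on the fact that a few neighboring clusters together hold enough cargo to support a carrier. This fails under uncertainty, because a rare scenario may leave a whole region empty.

Constant factors are known for stochastic facility location without lower bounds (Ravi and Sinha 2006, Byrka and Srinivasan 2018). Rounding in that setting can afford to open extra facilities, whereas here one extra carrier can destroy feasibility. Kumar (2012) gave the first constant factor for knapsack median. Rösner and Schmidt (2018) imposed a lower bound for each class of customers, common to all facilities, and approximated the bottleneck objective. Lim, Rodrigues, and Xu (2008) studied seasonal procurement with a different guarantee, which ties off-peak volume to peak volume. We know of no published constant factor for the stochastic MQC problem.

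The natural relaxation has an unbounded gap even for one scenario, as do broad classes of stronger ones (Kolliopoulos and Moysoglou 2013). We use the round-or-cut method of Carr et al. (2000), which was applied to capacitated location by An, Singh, and Svensson (2017) and by Dai and Li (2026). The truncated coefficients in our inequalities are in the spirit of knapsack-cover inequalities.

We borrow several other tools: filtering from Charikar et al. (2002), the pairing of centers from Charikar and Li (2012), an ordered primal-dual selection in the style of Shmoys, Swamy, and Levi (2004), and sensitivity sampling from Langberg and Schulman (2010). The bound $k$ is enforced by a standard nesting argument, used for lower bounds by Arutyunova and Schmidt (2021). The main new ingredients are the inequalities of Theorem 2 and the proof that one rounding can exploit them in every scenario.

## 3. The Integer Programming Model

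We begin with the limits of the model. It already covers commitments of the form $\lambda_tb_i$ with $\lambda_t>0$: divide the demands of scenario $t$ by $\lambda_t$, multiply its weight by $\lambda_t$, and clear denominators. Two further extensions are intractable.

**Theorem 1.** *Unless P = NP, neither of the following extensions has a polynomial-time constant-factor approximation, even with two scenarios, no fees, $k=|I|$, and metric distances in $\{0,1\}$:*

1. *arbitrary scenario-dependent commitments $b^t_i$, with shortfall forbidden;*
2. *carrier-dependent penalties $\pi_i\in[0,\infty]$.*

**Proof.** See Appendix A.

### 3.1. The Mixed-Integer Programming Model

Put $\bar d_j=\sum_tw_td^t_j$. We delete customers with $\bar d_j=0$ and assume that some customer remains.

We may also assume that all penalties are finite. Let $\Omega$ be an upper bound, of polynomial encoding length, on every finite value of $\operatorname{cost}(S)$. Replace each infinite $\pi_t$ by $2000(\Omega+1)/w_t$. This does not increase OPT. Optimal allocations can be taken integral, so a selection of new cost at most $2000\,\mathrm{OPT}$ has no shortfall in those scenarios.

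We ignore the bound $k$ until §5. Writing the strengthened model of Lim, Wang, and Xu once per scenario, with fees and shortfalls added, gives

$$\min\ \sum_if_ix_i+\sum_tw_tK_t,\qquad K_t=\sum_{i,j}c(i,j)z^t_{ij}+\pi_t\sum_is^t_i,$$

subject to $x_i\in\{0,1\}$ and

$$\sum_iz^t_{ij}=d^t_j,\qquad \sum_jz^t_{ij}+s^t_i\ge b_ix_i,\qquad 0\le z^t_{ij}\le d^t_jx_i,\qquad 0\le s^t_i\le b_i. \tag{1}$$

A *fractional solution* satisfies (1) with $0\le x_i\le1$. Its mean shares

$$p_{ij}=\frac1{\bar d_j}\sum_tw_tz^t_{ij}$$

are linear in $z$ and satisfy $\sum_ip_{ij}=1$ and $0\le p_{ij}\le x_i$.

It is useful to isolate the cost of meeting commitments. For nonnegative requirements $\beta_v$ placed at points $v$ of $I\cup J$, define the *feeding cost*

$$M_t(\beta)=\min_{q,o\ge0}\Big\{\sum_{j,v}c(j,v)q_{jv}+\pi_t\sum_vo_v\ :\ \sum_jq_{jv}+o_v=\beta_v,\ \ \sum_vq_{jv}\le d^t_j\Big\}. \tag{2}$$

Write $M_t(S)$ when the requirements are $b_i$ for $i\in S$. This quantity is nondecreasing in $S$, and

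$$\max\Big\{M_t(S),\sum_jd^t_jc(j,S)\Big\}\le H_t(S)\le M_t(S)+\sum_jd^t_jc(j,S), \tag{3}$$

where $c(j,S)=\min_{i\in S}c(i,j)$. The lower bound is immediate. For the upper bound, feed the carriers optimally and send all remaining cargo to its nearest signed carrier. With $\operatorname{acc}(S)=\sum_j\bar d_jc(j,S)$, it follows that

$$\operatorname{cost}(S)\le\Psi(S):=\sum_{i\in S}f_i+\operatorname{acc}(S)+\sum_tw_tM_t(S).$$

**Lemma 1.** *For any $\beta$ and $t$, one can compute in polynomial time a 1-Lipschitz function $\varphi:I\cup J\to[0,\pi_t]$ with*

$$M_t(\beta)=\sum_v\beta_v\varphi(v)-\sum_jd^t_j\varphi(j).$$

**Proof.** The dual of (2) maximizes $\sum_v\beta_v\alpha_v-\sum_jd^t_j\lambda_j$ subject to $\alpha_v\le\pi_t$, $\alpha_v\le\lambda_j+c(j,v)$, and $\lambda\ge0$. Take a basic optimal solution and set

$$\varphi(a)=\min\big\{\pi_t,\ \min_j(\lambda_j+c(j,a))\big\}.$$

This function is 1-Lipschitz, and its values form a feasible dual solution. That solution is optimal because $\varphi(v)\ge\alpha_v$ and $\varphi(j)\le\lambda_j$. □

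### 3.2. Strengthening the Model

The relaxation of (1) is weak. Take two sites at distance 1, each with $b-1$ units of cargo and a carrier with commitment $b\ge3$, and let the penalty be large. The optimum is $b-1$, but there is a fractional solution with $x_1=x_2=1-1/b$ that costs less than 2. It escapes a small deficit by giving up a tiny fraction of a large commitment. The next inequalities limit the credit that such a move can earn.

A *frame* consists of a set $V\subseteq J$, pairwise disjoint sets $U_v\subseteq I$ for $v\in V$, and numbers $\beta_v\le\tau_v$ taken from $\{0\}\cup\{b_i:i\in I\}$. We think of $\tau_v$ as a reference commitment near $v$ and of $\beta_v$ as a proposed one. Put $g_v=\tau_v-\beta_v$, and define

$$u_{iv}=\begin{cases}\max\{\tau_v-b_i,0\},&i\in U_v,\\ \tau_v,&i\notin U_v,\end{cases}\qquad\quad E_t=\sum_{v\in V}\tau_v\sum_ip_{iv}\min\{c(i,v),\pi_t\}.$$

We call $u_{iv}$ the *relief* obtained when $v$ uses carrier $i$.

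Fix a scenario $t$, a basic optimal solution $(q,o)$ of (2) for $\beta$, and the function $\varphi$ of Lemma 1. Let $L=41$ and define the constants

$$\mu_v=\sum_jc(j,v)q_{jv}+\pi_to_v,\qquad \Phi=\sum_{v\in V}g_v\varphi(v),$$

$$W_v=\{v'\in V:\ L\,c(v,v')<\varphi(v')\},\qquad \Gamma_v=\sum_{v'\in W_v}\big[(L+1)\mu_{v'}+g_{v'}\varphi(v')\big].$$

Note that $\sum_v\mu_v=M_t(\beta)$.

**Theorem 2.** *For every frame and scenario, every solution of (1) with binary $x$ satisfies the linear inequality*

$$L(K_t+E_t)+\sum_{v\in V}\sum_{i\in I}\min\{u_{iv}\varphi(v),\,\Gamma_v\}\,p_{iv}\ \ge\ M_t(\beta)+\Phi. \tag{4}$$

**Proof.** Let $S=\{i:x_i=1\}$. Each vector $(p_{iv})_i$ is a probability distribution on $S$. With $K_t$ held fixed, the left side of (4) is affine in these vectors. It therefore suffices to prove (4) when each is replaced, also in $E_t$, by the unit vector of an arbitrary carrier $i(v)\in S$. Write $u_v=u_{i(v),v}$ and put

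$$Q=\{v\in V:u_v\varphi(v)>\Gamma_v\},\qquad \psi(a)=\min\{\varphi(a),\,L\,c(a,Q)\},$$

with $\psi=\varphi$ if $Q$ is empty. The function $\psi$ is $L$-Lipschitz, takes values in $[0,\pi_t]$, and vanishes on $Q$.

First, (1) gives

$$\sum_{i\in S}b_i\psi(i)\le\sum_{i,j}z^t_{ij}\big(\psi(j)+Lc(i,j)\big)+\pi_t\sum_is^t_i\le\sum_jd^t_j\psi(j)+LK_t.$$

Second, $\tau_v-u_v$ equals $\min\{\tau_v,b_{i(v)}\}$ if $i(v)\in U_v$, and zero otherwise. Since the sets $U_v$ are disjoint,

$$\sum_{i\in S}b_i\psi(i)\ge\sum_v(\tau_v-u_v)\psi(i(v))\ge\sum_v(\tau_v-u_v)\psi(v)-LE_t.$$

Combining the two bounds, and using $\psi\le\varphi$ and $\psi=0$ on $Q$, we obtain

$$L(K_t+E_t)+\sum_{v\notin Q}u_v\varphi(v)\ \ge\ \sum_v\tau_v\psi(v)-\sum_jd^t_j\psi(j). \tag{5}$$

Third, the right side of (5) would equal $M_t(\beta)+\Phi$ if $\psi$ were replaced by $\varphi$. To bound the difference, let $\eta=\varphi-\psi$ and $W=\bigcup_{v\in Q}W_v$. The function $\eta$ is $(L+1)$-Lipschitz, takes values in $[0,\pi_t]$, and vanishes on $V\setminus W$. The constraints of (2) therefore give

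$$\sum_v\beta_v\eta(v)-\sum_jd^t_j\eta(j)\le\sum_v\Big[\sum_jq_{jv}\big(\eta(v)-\eta(j)\big)+o_v\eta(v)\Big]\le(L+1)\sum_{v\in W}\mu_v.$$

Also, $\sum_vg_v\eta(v)\le\sum_{v\in W}g_v\varphi(v)$. Hence the right side of (5) is at least $M_t(\beta)+\Phi-\sum_{v\in Q}\Gamma_v$. By the definition of $Q$, this is (4). □

## 4. A Linear Programming Rounding Algorithm

Fix a fractional solution and let $\varepsilon=1/75$. Put $C_j=\sum_ip_{ij}c(i,j)$. The objective value is $F+\bar C+P$, where

$$F=\sum_if_ix_i,\qquad \bar C=\sum_j\bar d_jC_j,\qquad P=\sum_tw_t\pi_t\sum_is^t_i.$$

We will construct one selection and one frame, common to all scenarios.

### 4.1. Centers and Options

Scan the customers by nondecreasing $C_j$. If an existing *center* lies within distance $300C_j$ of $j$, attach $j$ to one such center. Otherwise make $j$ a center, attached to itself. Let $V$ be the set of centers. For $v\in V$, let $n_v$ be the sum of $\bar d_j$ over its attached customers, let $\ell_v$ be the distance to the nearest other center, and put

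$$U_v=\{i\in I:c(i,v)<\ell_v/2\}.$$

If there is only one center, then $\ell_v=\infty$. By construction, the sets $U_v$ are disjoint, $\ell_v>300C_v$, and $\sum_vn_vC_v\le\bar C$.

An *option* at $v$ is a pair $(i,v)$ with $p_{iv}>0$, and its *mass* is $p_{iv}$. It is *inner* if $i\in U_v$ and *outer* otherwise. Choosing an inner option means signing $i$. Choosing an outer option means signing nobody in $U_v$. By Markov's inequality, the outer options at $v$ have mass less than $\varepsilon/2$.

Let $\tau_v$ be the least number such that the inner options at $v$ with $b_i\le\tau_v$ have mass at least $\varepsilon/2$. This defines the reliefs $u_{iv}$ and the quantities $E_t$. At each center, the options with positive relief have mass less than $\varepsilon$, and the inner options with $b_i\ge\tau_v$ have mass more than $1-\varepsilon$.

**Lemma 2.** *The sum $E=\sum_tw_tE_t$ is at most $2.04(\bar C+P)$.*

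**Proof.** We first show that $C_v\le2C_j+c(i,j)/150$ for all $i\in U_v$ and $j\in J$. If $j$ is attached to $v$, then $C_v\le C_j$. Otherwise, the path from $v$ through $i$ and $j$ to the center of $j$ gives $\ell_v\le\ell_v/2+c(i,j)+300C_j$. The claim then follows from $300C_v<\ell_v$.

For every scenario $t$,

$$(1-\varepsilon)\tau_v\le\sum_{i\in U_v}b_ix_i\le\sum_{i\in U_v}\Big(\sum_jz^t_{ij}+s^t_i\Big).$$

Since $E_t\le\sum_v\tau_v\min\{C_v,\pi_t\}$, we get

$$(1-\varepsilon)E_t\le\sum_{i,j}z^t_{ij}\big(2C_j+c(i,j)/150\big)+\pi_t\sum_is^t_i.$$

Summing with weights $w_t$ gives $(1-\varepsilon)E\le(2+1/150)\bar C+P$. □

Let $\omega(r)=\sum_tw_t\min\{r,\pi_t\}$. Give each option the *price*

$$h_{iv}=\begin{cases}f_i+n_vc(i,v)+\tau_v\,\omega(c(i,v))&\text{if it is inner},\\ \tfrac52n_v\ell_v+\tau_v\,\omega(\ell_v)&\text{if it is outer}.\end{cases}$$

Let $h_{\rm in}$ and $h_{\rm out}$ be the sums of $p_{iv}h_{iv}$ over all inner and all outer options. An outer option has $\ell_v\le2c(i,v)$, and $\omega(2r)\le2\omega(r)$. Therefore

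$$2h_{\rm in}+h_{\rm out}\le2F+5\bar C+2E. \tag{6}$$

The *default* option at $v$ is a cheapest inner option with $b_i\le\tau_v$. The defaults have total price at most $(2/\varepsilon)h_{\rm in}$.

### 4.2. Selecting the Carriers

The defaults alone may commit too much, so some centers must take options with more relief.

For each center $v$ and each $\sigma\in\{1,2,4,\dots\}$, gather the options at $v$ with $\sigma/2<u_{iv}\le\sigma$, if there are any, into an *item* $e$. The item is located at $v$ and has *size* $\sigma_e=\sigma$. Its mass $y_e<\varepsilon$ is the total mass of its options, and its price $h_e$ is their least price. Distances and function values at an item refer to its center.

Order the items by nonincreasing size, breaking ties arbitrarily. Write $e'\preceq e$ if $e'$ is not later than $e$. The *radius* $r_e$ is the least $r\ge0$ for which

$$\{e'\preceq e:\ c(e,e')\le r\}$$

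has mass at least $\varepsilon$. If there is no such $r$, then $r_e=\infty$.

**Lemma 3.** *One can find in polynomial time a set $Y$ of items and a map $\kappa$ from the items of finite radius to $Y$ such that:*

1. *$\sum_{e\in Y}h_e\le(2/\varepsilon)\sum_ey_eh_e$;*
2. *$c(e,\kappa(e))\le10r_e$ and $\sigma_{\kappa(e)}\ge\sigma_e$;*
3. *for every center $v$ and size $\sigma$, the items of size $\sigma$ mapped to items at $v$ have total mass at most $4\varepsilon$.*

**Proof.** See Appendix B.

**Algorithm 1: Rounding.**

1. Construct the centers, options, and items, and the set $Y$ of Lemma 3.
2. At each center, tentatively choose a cheapest option of the largest item of $Y$ located there. If there is no such item, choose the default. Let $g^0_v$ be the relief of this choice, and let $V^0$ be the set of centers where it is outer.
3. If $|V|\ge2$, scan the centers by nondecreasing $\ell_v$. Pair $v$ with a fixed nearest other center if both are still unpaired.
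4. In each pair contained in $V^0$, switch one member with the smaller $\tau_v$ to its default. The choices are now final.
5. Let $S$ consist of the carriers of the final inner options. Put $\beta_v=b_i$ if the final option $(i,v)$ is inner, and $\beta_v=0$ otherwise. Return $S$ and the frame $(V,U,\tau,\beta)$.

Every chosen inner option has $b_i\le\tau_v$. The output is therefore a frame, and $g_v$ is the relief of the final option at $v$. The set $S$ is nonempty, because every pair has a member with an inner option and a sole center has no outer option.

### 4.3. The Performance Guarantee

**Theorem 3.** *Suppose that a fractional solution satisfies (4), in every scenario, for the frame returned by Algorithm 1. Then the returned set satisfies $\Psi(S)\le1950(F+\bar C+P)$.*

The main step bounds the feeding cost in each scenario. Put $X_t=\sum_{v\in V^0}\tau_v\min\{\ell_v,\pi_t\}$.

**Lemma 4.** *If (4) holds for the returned frame and scenario $t$, then $M_t(\beta)\le94(K_t+E_t)+X_t$.*

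**Proof.** We first account for Step 4. Suppose that $v$ is switched and that $v'$ is its partner. Then $g^0_v=\tau_v\le\tau_{v'}=g_{v'}$, so

$$g^0_v\varphi(v)\le g_{v'}\varphi(v')+\tau_v\min\{c(v,v'),\pi_t\}.$$

The distance $c(v,v')$ equals $\ell_v$ or $\ell_{v'}$, so the last term is at most the contribution of this pair to $X_t$. All unswitched centers have $g^0_v=g_v$. Hence

$$\sum_vg^0_v\varphi(v)\le2\Phi+X_t. \tag{7}$$

Call an item *common* if $r_e<\varphi(e)/20$, and *rare* otherwise. This distinction depends on the scenario and is used only in the analysis. Options with zero relief contribute nothing to the double sum in (4), so that sum is at most

$$\sum_{e\text{ common}}y_e\sigma_e\varphi(e)+\sum_{e\text{ rare}}y_e\Gamma_e.$$

*Common items.* By Lemma 3(2), a common item has $\varphi(\kappa(e))\ge\varphi(e)/2$. Suppose that the largest item of $Y$ at $v$ has size $\sigma$, so that $\sigma<2g^0_v$. By Lemma 3(2) and (3), the items mapped to $v$ satisfy

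$$\sum y_e\sigma_e\le4\varepsilon(\sigma+\sigma/2+\cdots)\le16\varepsilon g^0_v.$$

Together with (7), this gives

$$\sum_{e\text{ common}}y_e\sigma_e\varphi(e)\le32\varepsilon\sum_vg^0_v\varphi(v)\le64\varepsilon\Phi+32\varepsilon X_t. \tag{8}$$

*Rare items.* Fix $v'\in V$. We claim that the rare items $e$ with $41c(e,v')<\varphi(v')$ have total mass less than $\varepsilon$. If there are any, let $e$ be the last in the order. Then $\varphi(e)>\frac{40}{41}\varphi(v')$, and every item $e'$ under consideration satisfies

$$c(e,e')<\tfrac2{41}\varphi(v')<\tfrac1{20}\varphi(e)\le r_e.$$

The claim follows from the definition of $r_e$. Exchanging the order of summation now gives

$$\sum_{e\text{ rare}}y_e\Gamma_e\le\varepsilon\big(42M_t(\beta)+\Phi\big). \tag{9}$$

Substituting (8) and (9) into (4), we find

$$(1-42\varepsilon)M_t(\beta)+(1-65\varepsilon)\Phi\le41(K_t+E_t)+32\varepsilon X_t.$$

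Since $\Phi\ge0$ and $\varepsilon=1/75$, the lemma follows. □

**Proof of Theorem 3.** Let $v$ be a center whose final option is outer. Just after $v$ is scanned in Step 3, either $v$ or its fixed nearest center belongs to a pair whose members are at most $\ell_v$ apart. Some member $v'$ of that pair has a final inner option. Since $c(v,v')\le2\ell_v$ and $\ell_{v'}\le\ell_v$, we have $c(v,S)\le\frac52\ell_v$. Writing $\sum^*$ for a sum over the final inner options $(i,v)$, we obtain

$$\operatorname{acc}(S)\le300\bar C+\sum\nolimits^*n_vc(i,v)+\sum_{v\in V^0}\tfrac52n_v\ell_v.$$

For each final inner option, we can either forward to $i$ the cargo that feeds $v$, or pay the penalty on all $\beta_v\le\tau_v$ units. Thus

$$M_t(S)\le M_t(\beta)+\sum\nolimits^*\tau_v\min\{c(i,v),\pi_t\}.$$

Apply Lemma 4, sum with weights $w_t$, and add the fees and $\operatorname{acc}(S)$. This gives

$$\Psi(S)\le300\bar C+94(\bar C+P+E)+\sum\nolimits^*h_{iv}+\sum_{v\in V^0}\Big(\tfrac52n_v\ell_v+\tau_v\omega(\ell_v)\Big).$$

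The terms of the last two sums are prices of distinct defaults and distinct items of $Y$. By Lemma 3(1), they total at most $150h_{\rm in}+150(h_{\rm in}+h_{\rm out})$. Using (6) and then Lemma 2,

$$\Psi(S)\le300F+1144\bar C+94P+394E\le1950(F+\bar C+P).\qquad\square$$

## 5. Round or Cut

We do not need to separate the whole family (4). For a given fractional solution, Theorem 3 asks us to test only one inequality per scenario.

**Theorem 4.** *The stochastic MQC problem of §1, with metric costs and explicitly listed scenarios, has a deterministic polynomial-time 1960-approximation. The solution signs at most $k$ carriers and meets every commitment in every scenario with $\pi_t=\infty$.*

**Proof.** First ignore $k$, and call the resulting optimum $\mathrm{OPT}_0\le\mathrm{OPT}$. Scale the objective so that its coefficients are integers. Then $\mathrm{OPT}_0$ is an integer, because optimal allocations can be taken integral.

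For an integer $\gamma$, let $\mathcal R_\gamma$ be the polytope of fractional solutions that have value at most $\gamma$ and satisfy all inequalities (4). These inequalities have polynomial encoding length, since their coefficients come from the input and from basic solutions of (2) and its dual. By Theorem 2, $\mathcal R_\gamma$ is nonempty whenever $\gamma\ge\mathrm{OPT}_0$.

The ellipsoid method decides in polynomial time whether such a polytope is empty, given a separation routine (Grötschel, Lovász, and Schrijver 1988). We answer its queries as follows.

1. If the point violates (1), the bounds on $x$, or the bound $\gamma$, return a violated constraint.
2. Otherwise run Algorithm 1 and test (4) for its frame in each scenario. If one of these inequalities fails, return it.
3. If none fails, stop. By Theorem 3, the rounded set has $\Psi\le1950\gamma$.

Each run either stops with such a set or proves $\mathcal R_\gamma$ empty, in which case $\mathrm{OPT}_0>\gamma$. Binary search finds an integer $\gamma\ge0$ for which the run at $\gamma$ stops with a set and the run at $\gamma-1$ proves emptiness. Then $\gamma\le\mathrm{OPT}_0$, so we have a set $S_1$ with $\Psi(S_1)\le1950\,\mathrm{OPT}$.

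It remains to enforce $k$. Weighted metric $k$-median has a deterministic polynomial-time approximation with factor below 5 (Arya et al. 2004). By (3), it yields a set $S_2$ with $|S_2|\le k$ and $\operatorname{acc}(S_2)\le5\,\mathrm{OPT}$. For each member of $S_2$, choose a nearest member of $S_1$, and let $S\subseteq S_1$ be the chosen set. Then $|S|\le k$, and the triangle inequality gives

$$c(j,S)\le2c(j,S_2)+c(j,S_1).$$

Fees and feeding costs do not increase on passing to a subset. Hence

$$\operatorname{cost}(S)\le\Psi(S)\le\Psi(S_1)+2\operatorname{acc}(S_2)\le1960\,\mathrm{OPT}.$$

Infinite penalties were handled in §3.1. □

## 6. Independent Demands

Now let the demands $d_j$ be independent. The input lists the rational probability of each value $0,1,\dots,D_j$ of $d_j$, and one penalty $\pi\in[0,\infty]$. Write $H(S,d)$ and $M(S,d)$ for the allocation and feeding costs under demand vector $d$. The objective is $\sum_{i\in S}f_i+\mathbb E\,H(S,d)$.

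Plain sampling is not enough, because a large penalty can make exponentially rare shortages decisive. We therefore oversample shortages.

**Theorem 5.** *For metric costs and independent demands given in this form, a randomized polynomial-time algorithm returns at most $k$ carriers whose expected cost is at most $2000\,\mathrm{OPT}$, with probability at least $1-2^{-N}$, where $N=|I\cup J|$.*

**Proof.** Let $p_0$ be the product of the smallest positive entries of the tables. Every possible demand vector has probability at least $p_0$, and $\log(1/p_0)$ is polynomial in the input length. As in §3.1, with $p_0$ in place of $w_t$, we may assume that $\pi$ is finite. We may also assume that $\mathbb E\,d_j>0$ for all $j$.

For $r\ge0$, join the points of $I\cup J$ at distance at most $r$, and let $\mathcal A_r$ be the set of connected components. The family $\mathcal A=\bigcup_r\mathcal A_r$ is laminar, so it has at most $2N$ members. Writing $b(\cdot)$ and $d(\cdot)$ for sums over a set, define

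$$\widetilde M(S,d)=\int_0^\pi\sum_{A\in\mathcal A_r}\big(b(S\cap A)-d(A)\big)^+\,dr.$$

We claim that $\widetilde M\le M\le N\widetilde M$. In any feeding, the quantity that is either unmet or carried farther than $r$ is at least the integrand. Integration gives the first inequality.

For the second, let $r$ grow from 0 to $\pi$, always matching as much unused cargo as possible to unmet commitments within each component. The unmet quantity at time $r$ equals the integrand. A unit matched at time $r$ contributes $r$ to the integral and travels at most $Nr$. A unit never matched contributes $\pi$ and costs $\pi$. This proves the claim.

Let $d'$ be an independent copy of the demand vector, and put

$$G_A(d)=\Pr[d'(A)\le d(A)],\qquad \theta(d)=\sum_{A\in\mathcal A}\frac1{G_A(d)}+\sum_j\frac{d_j}{\mathbb E\,d'_j}.$$

For every number $B$, we have $\mathbb E(B-d'(A))^+\ge G_A(d)\,(B-d(A))^+$. It follows that

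$$M(S,d)\le N\theta(d)\,\mathbb E\,M(S,d').$$

Also $d_j\le\theta(d)\,\mathbb E\,d'_j$. By (3), every nonempty $S$ and every possible $d$ therefore satisfy

$$H(S,d)\le(N+1)\,\theta(d)\,\mathbb E\,H(S,d'). \tag{10}$$

If $a_1<a_2<\dots$ are the positive values of the distribution function of $d(A)$, then

$$\mathbb E\,\frac1{G_A(d)}=1+\sum_{l\ge2}\frac{a_l-a_{l-1}}{a_l}\le1+\ln\frac1{p_0}.$$

Thus $\Theta=\mathbb E\,\theta(d)\le3N+2N\ln(1/p_0)$ is polynomially bounded.

Draw $R$ independent scenarios from the distribution $\Pr[d]\,\theta(d)/\Theta$, and give a drawn scenario $d$ the weight $\Theta/(R\theta(d))$. This distribution is a mixture with one part for each term of $\theta$, and it can be sampled efficiently. The part for $j$ reweights one table. For the part for $A$, compute the law of $d(A)$ by convolution and draw the total from its reweighted law. Then draw the demands conditionally on that total, using the same convolution tables. These tables also give $\theta$, $\Theta$, and the mixture weights.

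For fixed $S$, each sampled value $\Theta H(S,d)/\theta(d)$ has mean $\mathbb E\,H(S,d')$. By (10), it lies between zero and $(N+1)\Theta$ times that mean. Apply Hoeffding's inequality and a union bound over all $S$. With $R=O(N^3\Theta^2)$, the sampled instance preserves the cost of every selection to within 1%, with probability at least $1-2^{-N}$. Theorem 4 then gives the factor $1960\cdot1.01/0.99<2000$. □

## 7. Conclusion

For metric costs and a penalty common to the carriers, contracts with minimum quantity commitments can be chosen within a constant factor of the best expected cost. This holds for any list of scenarios and for independent tabulated demands, and no commitment is relaxed. The guarantee comes from the approach that Lim, Wang, and Xu found effective experimentally: strengthen the model, then round its relaxation.

Our constants are large and have not been optimized, and we have not tested inequalities (4) computationally. Smaller factors, and carriers with both commitments and capacities under uncertain demand, are natural next questions.

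## Appendix A. Proof of Theorem 1

We reduce from the NP-complete problem PARTITION. Given positive integers $a_1,\dots,a_n\le B$ with sum $2B$, it asks whether some subset has sum $B$. Create sites $0,1,\dots,n$ at mutual distance 1, each with one customer. Place two carriers at each site $v\ge1$. Let $\Delta$ be a large integer.

*Part 1.* Both scenarios have weight $1/2$, demand $B$ at site 0, and demand $\Delta$ at every other site. The two carriers at $v$ have commitment vectors $(\Delta+a_v,\Delta)$ and $(\Delta,\Delta+a_v)$. Signing any single carrier is feasible.

A partition tells us which carrier to sign at each site. Only the cargo of site 0 then moves, and the cost is $B$. Conversely, suppose that a feasible selection has a carrier at every site $v\ge1$, and keep one per site. The two scenarios show that the numbers $a_v$ sum to at most $B$ over each type of carrier, which gives a partition. If there is no partition, some site $v\ge1$ has no carrier, and the cost is at least $\Delta$.

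*Part 2.* The first carrier at $v$ has commitment $(\Delta+1)a_v$ and penalty $\Delta$. The second has commitment $\Delta a_v$ and infinite penalty. Scenario 1 has weight 1, demand $B$ at site 0, and demand $\Delta a_v$ at site $v$. Scenario 2 has weight $1/(\Delta(\Delta+2))$, demand $\Delta B$ at site 0, and no other demand. Signing a single carrier of the first type is feasible.

A partition gives a selection whose weighted cost is $B$ in each scenario. Suppose that there is no partition. If some site $v\ge1$ has no carrier, the cost is at least $\Delta$. Otherwise, by scenario 2, the sites with a signed carrier of the second type have $\sum a_v\le B$, and hence $\sum a_v\le B-1$. The total commitment is then at least $2\Delta B+B+1$, which exceeds the total demand of scenario 1. The cost is again at least $\Delta$.

In both parts, the optimum is at most $2B$ if there is a partition and at least $\Delta$ otherwise. Taking $\Delta>2\rho B$ rules out any constant factor $\rho$. □

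## Appendix B. Proof of Lemma 3

For an item $e$ of finite radius, let $N_e=\{e'\preceq e:c(e,e')\le r_e\}$. This set has mass at least $\varepsilon$. We construct $Y$ as the union of two sets, $Y_1$ and $Y_2$.

*The set $Y_1$.* We make three passes.

1. Scan the items of finite radius in order. Call $e$ *active* unless an earlier active item $e'$ has $r_{e'}\le r_e$ and $N_{e'}\cap N_e\ne\emptyset$. Thus, if the sets of two active items meet, the later item has the smaller radius.
2. Start with $\alpha=0$ and scan the active items in reverse order. Raise $\alpha_e$ as far as possible subject to $\sum_{e':a\in N_{e'}}\alpha_{e'}\le h_a$ for every item $a$. Let $a(e)\in N_e$ be an item whose constraint is tight at the end of this step.
3. Scan the active items in order. Add $a(e)$ to $Y_1$ unless $Y_1$ already contains an item within distance $3r_e$ of $e$.

We claim that $|N_e\cap Y_1|\le1$ whenever $\alpha_e>0$. Suppose that two members of $N_e$ were added in the third pass, first for $e''$ and later for $e'$. If $e'$ were later than $e$, then $a(e')$ would have been tight before $\alpha_e$ was raised, forcing $\alpha_e=0$. So $e'\preceq e$. Since $N_e$ and $N_{e'}$ meet, $r_e\le r_{e'}$. The path from $e'$ through $a(e')$ and $e$ gives

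$$c(e',a(e''))\le r_{e'}+2r_e\le3r_{e'}.$$

Then $a(e')$ would not have been added, which proves the claim. Since all members of $Y_1$ are tight,

$$\sum_{a\in Y_1}h_a\le\sum_e\alpha_e\le\frac1\varepsilon\sum_e\alpha_e\sum_{a\in N_e}y_a\le\frac1\varepsilon\sum_ay_ah_a.$$

The third pass puts at most one item at any center, because $c(e,a(e))\le r_e$.

Every active item $e$ has an item $a\in Y_1$ with $a\preceq e$ and $c(e,a)\le3r_e$. Every inactive item $e$ of finite radius is within $2r_e$ of an earlier active item of no larger radius. We can therefore give each item $e$ of finite radius an *anchor* $a\in Y_1$ with $a\preceq e$ and $c(e,a)\le5r_e$.

*The set $Y_2$.* For each anchor $a$ and size $\sigma$, list the items of size $\sigma$ anchored at $a$ by nondecreasing radius. Cut the list into consecutive blocks, closing a block as soon as its mass reaches $\varepsilon$. Every block has mass less than $2\varepsilon$, and every block except possibly the last has mass at least $\varepsilon$.

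Let $\kappa$ map the first block to $a$. Let it map every other block to a cheapest item of the preceding block, and put that item in $Y_2$. The blocks are disjoint, so $Y_2$ has total price at most $\varepsilon^{-1}\sum_ey_eh_e$. This proves property 1.

An item mapped to its anchor satisfies property 2. Any other item $e$ is mapped to an item of the same size, with the same anchor and no larger radius. Their distance is at most $10r_e$, so property 2 holds again.

Finally, fix a center $v$ and a size $\sigma$. At most one first block of size $\sigma$ is mapped to $v$, because $v$ holds at most one anchor. At most one other block of size $\sigma$ is mapped to $v$, because $v$ holds at most one item of that size. The two blocks have mass less than $4\varepsilon$, which proves property 3. □

## References

Ahmadian, S., C. Swamy. 2012. Improved approximation guarantees for lower-bounded facility location. *Proc. WAOA*. arXiv:1104.3128.

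An, H.-C., M. Singh, O. Svensson. 2017. LP-based algorithms for capacitated facility location. *SIAM J. Comput.* **46**(1).

Arutyunova, A., M. Schmidt. 2021. Achieving anonymity via weak lower bound constraints for k-median and k-means. *Proc. STACS*.

Arya, V., N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. 2004. Local search heuristics for k-median and facility location problems. *SIAM J. Comput.* **33**(3).

Byrka, J., A. Srinivasan. 2018. Approximation algorithms for stochastic and risk-averse optimization. *SIAM J. Discrete Math.* **32**(1).

Carr, R. D., L. K. Fleischer, V. J. Leung, C. A. Phillips. 2000. Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*.

Charikar, M., S. Guha, É. Tardos, D. B. Shmoys. 2002. A constant-factor approximation algorithm for the k-median problem. *J. Comput. System Sci.* **65**(1).

Charikar, M., S. Li. 2012. A dependent LP-rounding approach for the k-median problem. *Proc. ICALP*.

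Dai, H., S. Li. 2026. Simpler algorithms for capacitated k-median with (1+ε)-violations using new inequalities. arXiv:2610.23348.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

Guha, S., A. Meyerson, K. Munagala. 2000. Hierarchical placement and network design problems. *Proc. FOCS*.

Karger, D. R., M. Minkoff. 2000. Building Steiner trees with incomplete global knowledge. *Proc. FOCS*.

Kolliopoulos, S. G., Y. Moysoglou. 2013. Integrality gaps for strengthened LP relaxations of capacitated and lower-bounded facility location. arXiv:1305.5998.

Kumar, A. 2012. Constant factor approximation algorithm for the knapsack median problem. *Proc. SODA*.

Langberg, M., L. J. Schulman. 2010. Universal ε-approximators for integrals. *Proc. SODA*.

Li, S. 2019. On facility location with general lower bounds. *Proc. SODA*. arXiv:1805.02244.

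Lim, A., B. Rodrigues, Z. Xu. 2008. Transportation procurement with seasonally varying shipper demand and volume guarantees. *Oper. Res.* **56**(3).

Lim, A., F. Wang, Z. Xu. 2006. A transportation problem with minimum quantity commitment. *Transportation Sci.* **40**(1) 117–129.

Ravi, R., A. Sinha. 2006. Hedging uncertainty: Approximation algorithms for stochastic optimization problems. *Math. Programming* **108**(1).

Rösner, C., M. Schmidt. 2018. Privacy preserving clustering with constraints. *Proc. ICALP*. arXiv:1802.02497.

Shmoys, D. B., C. Swamy, R. Levi. 2004. Facility location with service installation costs. *Proc. SODA*.

Svitkina, Z. 2010. Lower-bounded facility location. *ACM Trans. Algorithms* **6**(4).
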